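# The Star Number and Eluder Dimension Revisited: Simpler Proofs of the Basic Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke (2024) identified the star number and the eluder dimension with the VC dimension and the threshold dimension of version spaces, and related both to the size of the concept class. We give simpler, self-contained proofs of these results. The version space identities follow from one lemma about partial orders. One minimal cover shows that a class with $k$ labels, star number $\mathfrak s$, and Littlestone dimension $\mathrm L$ has at most $((\mathfrak s+1)(k-1))^{\mathrm L}$ members. Repeated partitioning shows that a $[0,1]$-valued class of $\varepsilon$-eluder dimension $d$ has an $L_\infty$ cover of radius $\varepsilon$ and size at most $\lceil\sqrt d/\varepsilon\rceil^d$. Three boundary cases of the original statements are false, and we give a counterexample and a corrected statement for each.

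**Keywords:** Star number, Eluder dimension, Littlestone dimension, Version spaces, Covering numbers

## 1. Introduction

Different learning problems are governed by different combinatorial dimensions. Online learning has the Littlestone dimension (Littlestone, 1988), active learning has the star number (Hanneke and Yang, 2015), and the analysis of exploration relies on the eluder dimension (Russo and Van Roy, 2013). Hanneke (2024) connected these quantities in five theorems, numbered 3, 6, 10, 11, and 14 there, which we call H3, H6, H10, H11, and H14. That paper does not single out one main theorem, so we treat all five.

1. **Version spaces (H3, H10).** The original proofs establish eight inequalities separately. We obtain all eight from one lemma, applied to an antichain and to a chain.

2. **Star number, Littlestone dimension, and cardinality (H6).** The original proof passes through membership query learning and an outside theorem on the extended teaching dimension. Hanneke and Shaeiri (2026) gave a short induction for binary labels. We remove one of its steps, and the resulting proof works for any finite number of labels.

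3. **Eluder dimension, cardinality, and covering numbers (H11, H14).** The original proof of H14 is the most involved of the five, and the gain is largest here. Two one-paragraph lemmas replace its multiscale induction, packing construction, and rounding stage. They give a stronger bound and include the discrete case.

We prove these theorems at full strength, except in three cases where they are false as printed:

- the uncentered identity in H3, when the class varies at exactly one point;
- the inequality in H6, when $\mathfrak s=1$ and there are at least three labels;
- the extension of H6 to label sets that are finite at each point but of unbounded size.

The only outside result used in any proof is Tychonoff's theorem, that a product of compact spaces is compact. It is needed only to produce infinite eluder sequences.

### 1.1. Notation

Fix non-empty sets $\mathcal X$ and $\mathcal Y$ with $|\mathcal Y|\ge2$. A *concept* is a function $\mathcal X\to\mathcal Y$, and $\mathbb C$ is a non-empty set of concepts. Write $[n]=\{1,\dots,n\}$. A *data set* $S$ is a finite sequence in $\mathcal X\times\mathcal Y$. For $H\subseteq\mathbb C$, put

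$$H_S=\{f\in H: f(x)=y\text{ for all }(x,y)\in S\},$$

and let $\mathrm{DIS}(H)$ be the set of points at which two members of $H$ differ. Every dimension below is a supremum and may be infinite.

**Outline of the paper:** Section 2 concerns version spaces and Section 3 the Littlestone dimension. Sections 4 and 5 concern the discrete and real-valued eluder dimensions. Appendix A contains the counterexamples, and Appendices B and C contain the remaining proofs.

## 2. Stars and Eluder Sequences Are Two Cases of One Pattern

**Definition 1 (Vapnik and Chervonenkis, 1971; Shelah, 1978)** *Let $\mathcal F\subseteq2^{\mathcal Z}$. The* trace *of $F\in\mathcal F$ on $z_1,\dots,z_n\in\mathcal Z$ is $\{i:z_i\in F\}$. The* VC dimension *$\mathrm{VC}(\mathcal F)$ is the largest $n$ such that, on some $z_1,\dots,z_n$, every subset of $[n]$ is a trace. The* threshold dimension *$\mathbb T(\mathcal F)$ is defined likewise, requiring only the traces $\{t+1,\dots,n\}$ for $0\le t\le n$.*

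**Definition 2 (Hanneke and Yang, 2015; Foster, Rakhlin, Simchi-Levi, and Xu, 2021; Hanneke, 2024)** *Let $h$ be any concept. Suppose points $x_1,\dots,x_n$ have witnesses $h_1,\dots,h_n\in\mathbb C$ with $h_i(x_i)\ne h(x_i)$. The points form*

- *an* extended star set *centered at $h$ if $h_i(x_j)=h(x_j)$ whenever $j\ne i$;*
- *an* eluder sequence *centered at $h$ if $h_i(x_j)=h(x_j)$ whenever $j<i$.*

*The largest such $n$ are denoted by $\bar{\mathfrak s}_h$ and $\mathfrak e_h$, respectively. For $h\in\mathbb C$ we drop the word "extended" and write $\mathfrak s_h=\bar{\mathfrak s}_h$. Finally,*

$$\mathfrak s=\sup_{h\in\mathbb C}\mathfrak s_h,\qquad \bar{\mathfrak s}=\sup_{h\in\mathcal Y^{\mathcal X}}\bar{\mathfrak s}_h,\qquad \mathfrak e=\sup_{h\in\mathbb C}\mathfrak e_h.$$

Let $\mathcal V$ be the family of all *version spaces* $\mathbb C_S$ (Mitchell, 1977). Let $\mathcal V_h$ consist of those given by data sets labeled by $h$, and let $\mathcal D_h=\{\mathrm{DIS}(V):V\in\mathcal V_h\}$.

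**Theorem 3 (H3 and H10)** *Every concept $h$ satisfies $\mathrm{VC}(\mathcal V_h)=\bar{\mathfrak s}_h$ and $\mathbb T(\mathcal V_h)=\mathfrak e_h$. Every $h\in\mathbb C$ also satisfies $\mathrm{VC}(\mathcal D_h)=\mathfrak s_h$ and $\mathbb T(\mathcal D_h)=\mathfrak e_h$. If $|\mathrm{DIS}(\mathbb C)|\ne1$, then $\mathrm{VC}(\mathcal V)=\bar{\mathfrak s}$.*

The proof is in Appendix B. Both parts of Definition 2 say that $h_i$ may differ from $h$ at $x_j$ only when $i\preceq j$, for a suitable partial order. Both parts of Definition 1 ask that every upward closed set of that order be a trace. We prove these two conditions equivalent for every partial order.

The witnesses are chosen as in Hanneke (2024), and the saving comes from verifying them only once. The antichain case is also close to known descriptions of the VC dimension of intersection-closed families (Kuhlmann, 1999; Albano and Chornomaz, 2017).

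## 3. One Minimal Cover Bounds the Cardinality of the Class

**Definition 4 (Littlestone, 1988; Daniely, Sabato, Ben-David, and Shalev-Shwartz, 2015)** *Every non-empty class $H$ shatters a tree of depth $0$. It shatters a tree of depth $d+1$ if, for some point $x$ and labels $y\ne y'$, both $H_{\{(x,y)\}}$ and $H_{\{(x,y')\}}$ shatter trees of depth $d$. The* Littlestone dimension *$\mathrm L(H)$ is the largest such depth. We set $\mathrm L(\emptyset)=-1$ and $\mathrm L=\mathrm L(\mathbb C)$.*

**Theorem 5** *Suppose $\mathbb C$ uses at most $k$ labels at each point, where $2\le k<\infty$. If $\mathfrak s$ and $\mathrm L$ are finite, then*

$$|\mathbb C|\le\big((\mathfrak s+1)(k-1)\big)^{\mathrm L}.$$

**Proof** Put $B=(\mathfrak s+1)(k-1)$. It suffices to show, by induction on $d$, that every finite non-empty $H\subseteq\mathbb C$ with $\mathrm L(H)\le d$ has $|H|\le B^d$. This holds for $d=0$, since two distinct concepts shatter a tree of depth $1$.

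Let $d\ge1$. At each $x$, at most one label $y$ has $\mathrm L(H_{\{(x,y)\}})=d$. Let $g(x)$ be that label, or any label used at $x$ if there is none. By induction, each set

$$A_x=\{h\in H:h(x)\ne g(x)\}$$

has at most $(k-1)B^{d-1}$ elements. So does $\{g\}$, and these sets together cover $H$.

Take a subcover with the fewest members, say $r$, and list $\{g\}$ last if it occurs. The first $r-1$ members are then $A_{x_1},\dots,A_{x_{r-1}}$. By minimality, the $i$th member contains some $h_i\in H$ that lies in no other member. For $i\le r$ and $j<r$, this says that $h_i(x_j)\ne g(x_j)$ exactly when $i=j$. Thus $x_1,\dots,x_{r-1}$ is a star set centered at $h_r$. Hence $r\le\mathfrak s+1$, and $|H|\le r(k-1)B^{d-1}\le B^d$. ■

**Corollary 6 (H6, corrected)** *Let $k=|\mathcal Y|<\infty$. If $\mathbb C$ is infinite, then $\mathfrak s$ or $\mathrm L$ is infinite. If $\mathbb C$ is finite, then $\mathfrak s\mathrm L\ge\log_k|\mathbb C|$, unless $\mathfrak s=1$ and $k\ge3$. In that case, $\mathfrak s\mathrm L\ge\log_{2k-2}|\mathbb C|$.*

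**Proof** The first and last claims are immediate from Theorem 5. If $\mathfrak s=0$, then $|\mathbb C|=1$. It remains to check that $B\le k^{\mathfrak s}$ when $k=2$ or $\mathfrak s\ge2$. For $k=2$ this reads $\mathfrak s+1\le2^{\mathfrak s}$. For $\mathfrak s=2$ it reads $3(k-1)\le k^2$, and each further increment of $\mathfrak s$ multiplies $B$ by at most $2\le k$. ■

Hanneke (2024) derived H6 by combining an adversary bound for membership queries, a variant of an algorithm of Hegedüs (1995), and a theorem of Hanneke and Yang (2015). He also noted a route to the qualitative claim through Li, Kamath, Foster, and Srebro (2022).

The closest earlier proof is that of Hanneke and Shaeiri (2026, Theorem 3), who show $|\mathbb C|\le1+\mathfrak s+\dots+\mathfrak s^{\mathrm L}$ for finite binary classes. Their bound is sharper than ours when $k=2$. The induction by covering appears there, and the labeling $g$ is Littlestone's Standard Optimal Algorithm.

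Their proof first selects a concept to leave out, shows that it is the only one agreeing with $g$ on a certain set, and then covers the rest by $\mathfrak s$ sets $A_x$. Our simplification is modest: we omit the selection and the uniqueness argument, because the last member of the cover supplies the center. The omission is also what permits more labels. In Example 1 with $k\ge3$, any $\mathfrak s$ of the sets $A_x$ miss at least two concepts.

**Remark 7** *For finite $\mathbb C$, the inequality $\bar{\mathfrak s}\mathrm L\ge\log_k|\mathbb C|$ has no exceptional case. The sets $A_x$ in the minimal subcover give an extended star set centered at $g$, so there are at most $\bar{\mathfrak s}$ of them. The same induction therefore works with $B=1+\bar{\mathfrak s}(k-1)\le k^{\bar{\mathfrak s}}$.*

## 4. Large Classes Have Long Eluder Sequences

Following Hanneke (2024), call $(x_1,y_1),(x_2,y_2),\dots$ an *infinite eluder sequence* if $x_n\in\mathrm{DIS}(\mathbb C_{\{(x_j,y_j):j<n\}})$ for every $n$.

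**Theorem 8 (H11)** *If $\mathcal Y$ is finite, then $\log_{|\mathcal Y|}|\mathbb C|\le\mathfrak e\le|\mathbb C|-1$. For arbitrary $\mathcal Y$, an infinite class that uses finitely many labels at each point has an infinite eluder sequence.*

The upper bound is due to Li, Kamath, Foster, and Srebro (2022). The original proof of the other claims is already short. In Appendix C they need no separate construction, since they are instances of the lemmas for real-valued classes.

## 5. Real-Valued Classes Need No Packing or Rounding

Let $\rho$ be a metric on $\mathcal Y$. On $[0,1]$ we use $\rho(y,y')=|y-y'|$.

**Definition 9 (Russo and Van Roy, 2013; Foster, Rakhlin, Simchi-Levi, and Xu, 2021)** *For $\varepsilon>0$, a finite or infinite sequence $x_1,x_2,\dots$, labeled by a concept $g$, is an* $\varepsilon$-eluder sequence centered at $g$ *if each $i$ has a witness $h_i\in\mathbb C$ with*

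$$\rho(h_i(x_i),g(x_i))>\varepsilon\qquad\text{and}\qquad\sum_{j<i}\rho(h_i(x_j),g(x_j))^2\le\varepsilon^2.$$

*Let $\mathfrak e(\varepsilon)$ be the largest length of an $\varepsilon'$-eluder sequence, over all $\varepsilon'\ge\varepsilon$ and all centers in $\mathbb C$.*

Let $\mathcal N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $\mathbb C$ in the distance $\sup_x\rho(f(x),g(x))$, or $\infty$ if there is no finite cover. The centers of the balls may be arbitrary concepts.

**Theorem 10 (H14, strengthened)** *Let $\mathcal Y=[0,1]$, $\varepsilon>0$, and $\delta\in(0,1/2)$.*

1. *If $\mathcal N(\varepsilon)=\infty$, there is an infinite $\varepsilon$-eluder sequence.*
2. *If $d=\mathfrak e(\varepsilon)$ is finite, then $\mathcal N(\varepsilon)\le\lceil\sqrt d/\varepsilon\rceil^d$, where $0^0=1$.*
3. *$\mathfrak e(\varepsilon)\le\lceil(1-2\delta)^{-2}\rceil\,\mathcal N(\varepsilon\delta)$.*

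*In particular, $\mathcal N(\varepsilon)=\infty$ implies $\mathfrak e(\varepsilon)=\infty$, and $\mathcal N(\varepsilon\delta)<\infty$ implies $\mathfrak e(\varepsilon)<\infty$. If $N=\mathcal N(3\varepsilon)$ is finite, then*

$$\mathfrak e(\varepsilon)\ge\frac{2\ln N}{\ln(4\varepsilon^{-2}\ln N)},\tag{1}$$

*where the right side is read as $0$ when $N=1$.*

The proof is in Appendix C. The original proof of (1) builds labels one at a time inside a $3\varepsilon$-packing. It then rounds them to a member of the class, so it must keep slack for the rounding error throughout. We partition the class itself and take the center from a surviving part. This is Hanneke's discrete pigeonhole argument, run on all branches at once. No labels have to be built or rounded, and $3\varepsilon$ improves to $\varepsilon$.

For part 1, the original proof maintains infinite covering numbers at every approximation scale and extracts a convergent subsequence at every step. We use compactness once.

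## Appendix A. The Three Exceptions Are Necessary

In the first two examples, a nonzero label at any point identifies the concept. This has two consequences. First, $\mathrm L=1$, since one of the two labels at the root of a tree is nonzero. Second, the center of a star set with at least two points is zero on that set. Otherwise, the witness for another point would share a nonzero label with the center and so equal it.

**Example 1** Let $s\ge1$, $\mathcal X=[s+1]$, and $\mathcal Y=\{0,\dots,k-1\}$. Let $\mathbb C$ consist of the functions that are nonzero at exactly one point. The $s$ zeros of any member form a star set centered at it. Therefore

$$\mathfrak s=s,\qquad\mathrm L=1,\qquad|\mathbb C|=(s+1)(k-1),$$

and Theorem 5 holds with equality. For $s=1$ and every $k\ge3$, we get $\mathfrak s\mathrm L=1<\log_k|\mathbb C|$, contrary to H6. The smallest instance is $\{(0,1),(0,2),(1,0),(2,0)\}$.

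**Example 2** Let $\mathcal X=\{1,2,\dots\}$ and $\mathbb C=\{h_t:t\ge1\}$, where $h_t(x)=0$ for $x<t$ and $h_t(x)=t$ for $x\ge t$. Only the labels $0,\dots,x$ occur at $x$. In a star set with two points $x<x'$, the witness for $x$ would be nonzero at $x$ and zero at $x'$, which is impossible. So this infinite class has $\mathfrak s=\mathrm L=1$, contrary to the clause of H6 for infinite $\mathcal Y$. The uniform bound $k$ in Theorem 5 cannot be dropped.

The step that fails in the original proof is the bound of the extended teaching dimension by $\mathfrak s$, which Hanneke and Yang (2015) prove for binary classes on finite samples. Isolating at most one concept with zero labels takes two points in the smallest instance of Example 1. In Example 2, no finite set of points does so.

**Example 3** Suppose $\mathrm{DIS}(\mathbb C)=\{x\}$. Two witnesses of an extended star set differ at two points, so $\bar{\mathfrak s}\le1$. For distinct $f,g\in\mathbb C$, the four subsets of $\{(x,f(x)),(x,g(x))\}$ give version spaces with all four traces on $f,g$. Hence $\mathrm{VC}(\mathcal V)\ge2>\bar{\mathfrak s}$, contrary to H3.

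## Appendix B. Proof of Theorem 3 (Version Spaces)

Fix a concept $h$, and write $E(f)=\{x:f(x)\ne h(x)\}$. Let $\preceq$ be a partial order on $[n]$. A set $U\subseteq[n]$ is an *up-set* if $i\in U$ and $i\preceq j$ imply $j\in U$. A family *realizes* $\preceq$ if, on some $z_1,\dots,z_n$, every up-set is a trace.

**Lemma 11** *Conditions (a) and (b) below are equivalent. If $h\in\mathbb C$, they are also equivalent to (c).*

*(a) There are $x_1,\dots,x_n\in\mathcal X$ and $h_1,\dots,h_n\in\mathbb C$ such that $x_i\in E(h_i)$ for all $i$, and $x_j\in E(h_i)$ only if $i\preceq j$.*

*(b) $\mathcal V_h$ realizes $\preceq$.*

*(c) $\mathcal D_h$ realizes $\preceq$.*

**Proof** When $h\in\mathbb C$, every $V\in\mathcal V_h$ contains $h$, so $\mathrm{DIS}(V)=\bigcup_{f\in V}E(f)$.

Assume (a). For an up-set $U$, let $V_U$ consist of the members of $\mathbb C$ that agree with $h$ on $\{x_j:j\notin U\}$. If $i\in U$, then $h_i\in V_U$, and hence $x_i\in\mathrm{DIS}(V_U)$ when $h\in\mathbb C$. If $i\notin U$, then $h_i\notin V_U$ and $x_i\notin\mathrm{DIS}(V_U)$. This gives (b) and (c).

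Assume (b) holds on $h_1,\dots,h_n$. For each $j$, take $V\in\mathcal V_h$ whose trace is the up-set $\{i:i\not\preceq j\}$. Since $h_j\notin V$, the data set defining $V$ contains a point $x_j\in E(h_j)$. If $x_j\in E(h_i)$, then $h_i\notin V$, so $i\preceq j$. This gives (a).

Assume (c) holds on $x_1,\dots,x_n$. For each $i$, take $V\in\mathcal V_h$ such that $\mathrm{DIS}(V)$ has trace $\{j:i\preceq j\}$. Some $h_i\in V$ has $x_i\in E(h_i)\subseteq\mathrm{DIS}(V)$. This gives (a). ■

**Proof of Theorem 3** Take $\preceq$ to be equality to obtain the two centered VC identities. Take it to be $\le$ to obtain the two threshold identities.

It remains to consider $\mathcal V$. It contains every $\mathcal V_h$, so $\mathrm{VC}(\mathcal V)\ge\bar{\mathfrak s}$. Conversely, suppose $\mathcal V$ has all traces on $h_1,\dots,h_n$. The argument from (b) to (a) gives examples $(x_j,y_j)$ with $h_i(x_j)\ne y_j$ exactly when $i=j$.

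If $n\ne2$, any two of these examples are consistent with a third witness. So some concept $h$ labels them all, and $\bar{\mathfrak s}\ge\bar{\mathfrak s}_h\ge n$.

If $n=2$, the hypothesis gives distinct $x,x'\in\mathrm{DIS}(\mathbb C)$. Choose $f,g,g'\in\mathbb C$ with $g(x)\ne f(x)$ and $g'(x')\ne f(x')$. One of the pairs $(f,g)$, $(f,g')$, $(g,g')$ differs at both points. A center that agrees with one member of this pair at $x$ and with the other at $x'$ shows $\bar{\mathfrak s}\ge2$. ■

Hanneke (2024) also describes $\mathbb T$ by strict chains $F_0\subsetneq\dots\subsetneq F_n$, and the theorem holds under that description too. Such a chain gives the required traces, on choosing one element from each successive difference. In the other direction, the sets $V_U$ and $\mathrm{DIS}(V_U)$ above increase with $U$ and have distinct traces.

## Appendix C. Proofs of Theorems 8 and 10 (Eluder Dimension)

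Both lemmas hold for any metric space $(\mathcal Y,\rho)$.

**Lemma 12** *Suppose every $\varepsilon$-eluder sequence centered in $\mathbb C$ has length at most $d$. Suppose also that $\mathcal Y$ is partitioned into $q$ cells of diameter at most $\eta$, where $d\eta^2\le\varepsilon^2$. Then $\mathbb C$ is a union of at most $q^d$ sets of diameter at most $2\varepsilon$.*

**Proof** Call $V\subseteq\mathbb C$ *wide* if two of its members are more than $2\varepsilon$ apart at some point, and fix such a point $x_V$. Start with the partition $\{\mathbb C\}$. In each of $d$ rounds, split every wide part $V$ according to the cell containing $h(x_V)$. This leaves at most $q^d$ parts. Suppose a final part $V_d$ is wide. Then so are the parts $V_0\supseteq\dots\supseteq V_d$ that contain it after $0,\dots,d$ rounds. Fix $g\in V_d$. For each $i$, the triangle inequality gives $h_i\in V_i$ that is more than $\varepsilon$ from $g$ at $x_{V_i}$. Since $h_i,g\in V_i$, their values share a cell at each of $x_{V_0},\dots,x_{V_{i-1}}$, so their squared distances there sum to at most $d\eta^2\le\varepsilon^2$. Thus $x_{V_0},\dots,x_{V_d}$ is an $\varepsilon$-eluder sequence of length $d+1$ centered at $g\in\mathbb C$, a contradiction. ■

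**Lemma 13** *Suppose $\mathbb C\subseteq K=\prod_{x\in\mathcal X}\mathcal Y_x$, where each $\mathcal Y_x\subseteq\mathcal Y$ is compact. If no concept is the center of an infinite $\varepsilon$-eluder sequence, then $\mathcal N(\varepsilon)<\infty$.*

**Proof** For each $g\in K$, choose a finite, possibly empty, $\varepsilon$-eluder sequence $x_1,\dots,x_n$ centered at $g$ that cannot be extended. The set

$$W_g=\Big\{f\in K:\sum_{j\le n}\rho(f(x_j),g(x_j))^2<\varepsilon^2\Big\}$$

is an open neighborhood of $g$ in the product topology. Every $h\in\mathbb C\cap W_g$ is within $\varepsilon$ of $g$ at every point, since a point where this failed would extend the sequence. By Tychonoff's theorem, finitely many sets $W_g$ cover $K$. The corresponding concepts $g$ form an $\varepsilon$-cover of $\mathbb C$. ■

**Proof of Theorem 8** Give $\mathcal Y$ the $0$–$1$ metric and take $\varepsilon=1/3$. The finite $\varepsilon$-eluder sequences are then those of Definition 2, and a set of diameter at most $2\varepsilon$ contains at most one concept.

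If $\mathfrak e<\infty$, Lemma 12 with singleton cells gives $|\mathbb C|\le|\mathcal Y|^{\mathfrak e}$. The center and the witnesses of an eluder sequence are pairwise distinct, so $\mathfrak e\le|\mathbb C|-1$.

For the last claim, Lemma 13 with $\mathcal Y_x=\{h(x):h\in\mathbb C\}$ gives an infinite $\varepsilon$-eluder sequence. Its witnesses $h_n$ and $h_{n+1}$ agree with the center on $x_1,\dots,x_{n-1}$ and differ at $x_n$, as required. ■

**Proof of Theorem 10** Part 1 is Lemma 13 with $\mathcal Y_x=[0,1]$.

For part 2, apply Lemma 12 with $q=\lceil\sqrt d/\varepsilon\rceil$ intervals of equal length, or with one interval if $d=0$. Each resulting non-empty set $V$ lies within $\varepsilon$ of its midpoint function $x\mapsto\frac12(\sup_{h\in V}h(x)+\inf_{h\in V}h(x))$.

Part 3 uses Hanneke's pigeonhole argument unchanged. Put $T=\lceil(1-2\delta)^{-2}\rceil$. Suppose an $\varepsilon'$-eluder sequence with center $g$ and $\varepsilon'\ge\varepsilon$ is longer than $T\mathcal N(\varepsilon\delta)$. Then some $T+1$ indices have their witnesses in one ball of radius $\varepsilon\delta$. Let $m$ be the largest of them. Each of the other $T$ indices $i$ satisfies

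$$|h_m(x_i)-g(x_i)|>\varepsilon'-2\varepsilon\delta\ge(1-2\delta)\varepsilon'.$$

The squares of these differences sum to more than $(\varepsilon')^2$, contradicting the condition on $h_m$.

Finally, we deduce (1) from part 2. We may assume $N\ge2$ and $d=\mathfrak e(\varepsilon)<\infty$. Since $N\le\mathcal N(\varepsilon)$, part 2 gives $d\ge1$. Also $\varepsilon<1/6$, because the constant function $1/2$ covers $\mathbb C$ at radius $1/2$. Hence $\Lambda:=\ln(4\varepsilon^{-2}\ln N)>2$, and (1) is immediate if $d\ge\ln N$. Otherwise, part 2 and the inequality $\lceil\sqrt d/\varepsilon\rceil\le2\sqrt d/\varepsilon$ give

$$2\ln N\le d\ln(4d/\varepsilon^2)\le d\Lambda.\qquad■$$
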